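# Linearizability Monitoring with Reused Values

Claude

*Autonomous unpublished manuscript*

*Algorithms Parameterized by Collision Width for Register, Queue, Priority Queue and Stack Histories*

**Abstract.** Linearizability monitoring asks whether a recorded history of a concurrent object can be explained by a sequential run. The problem is NP-complete for registers, queues, priority queues and stacks. It is known to be tractable when no value is inserted twice, and when there are few processes. We show that both facts are cases of one theorem. An operation *collides* if its value is inserted more than once and it overlaps another operation on that value, at least one of the two being an update. For each of the four types, a history of $n$ completed operations can be monitored in time $2^{O(w)}n^{O(1)}$, where $w$ is the largest number of colliding operations in progress at once. The number of processes and the amount of reuse are unrestricted.

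For queues, priority queues and stacks with emptiness tests, we show that the exponent is optimal up to a constant factor under the Exponential Time Hypothesis, and that monitoring is NP-complete with only two distinct values. Finally, when there are no peeks and insertions of the same value never overlap, monitoring takes polynomial time for queues and priority queues but is NP-complete for stacks.

## 1 Introduction

Linearizability [7] is the usual correctness condition for concurrent data structures. It requires every operation to appear to take effect at one instant between its invocation and its response. Testing an implementation against this condition leads to the *monitoring* problem: decide whether one given history is linearizable. The problem is NP-complete for registers [5], and for queues, priority queues and stacks [4].

Two restrictions are known to make it tractable for all four types. The first is *unambiguity*, which asks that each value be inserted only once [1, 4, 5, 9]. Under it, the decrease-and-conquer method of Lee and Mathur [9] yields log-linear monitors, even with peeks and emptiness tests. The second restriction bounds the number $p$ of processes, and gives running time $2^{O(p)}n^{O(1)}$ [5, 10]. Neither covers a highly concurrent history in which values repeat. Lee and Mathur [9] conclude by asking whether such histories can be handled without an exponential cost.

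We answer this question in terms of the *collision width* $w$. It counts only operations that race with another operation on the same reused value, and only those in progress at the same time (Definition 2.1). Unambiguous histories have $w=0$, and every history has $w\le p$. Our main contribution is that **(C1)** *register, queue, priority queue and stack histories, including peeks and emptiness tests, can be monitored in time $2^{O(w)}n^{O(1)}$.* In particular, monitoring takes polynomial time whenever $w=O(\log n)$. As in [9], all operations are assumed to have returned.

The difficulty is that a collision affects operations far away from it. Its outcome can change the pairing of insertions and removals that do not themselves collide, and arbitrarily many of those may be concurrent. We show that it nevertheless suffices to consider a small family of sub-histories. Each is determined by a few time points and by the colliding operations in progress at them.

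We then examine the other obvious ways to limit reuse, namely few copies of each value and few values. Neither helps. **(C2)** *For queues, priority queues and stacks with emptiness tests, the Exponential Time Hypothesis (ETH) rules out time $2^{o(w)}n^{O(1)}$, even if each value is inserted at most five times. For the same types, monitoring is NP-complete on histories with two distinct values.*

Last, we consider histories in which insertions of the same value never overlap, as happens when each process inserts its own identifier. **(C3)** *For such histories without peeks, monitoring takes polynomial time for queues and priority queues, whatever the collision width, and is NP-complete for stacks.*

Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Histories and schedules

**Sequential specifications.** A register has operations `write(v)` and `read(v)`. A read is legal if there is an earlier write and the latest one has value $v$.

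Queues, stacks and priority queues start empty and may hold several copies of a value. The operation `add(v)` inserts a copy of $v$. The operations `peek(v)` and `remove(v)` are legal when the oldest, newest or largest copy, respectively, has value $v$. A removal deletes that copy. The operation `empty` has no value and is legal when nothing is stored.

We regard writes as adds and reads as peeks. For stacks we also say push and pop. Adds and removals are *updates*. A set of operations is *balanced* if it has equally many adds and removals of each value.

**Histories.** A history $H$ is a set of $n$ operations, each with an invocation time and a later response time. It is *linearizable* if one can choose distinct points in these open intervals so that the resulting sequence is legal. We assume that each value in $H$ is added at least once and is removed no more often than it is added. Other histories are rejected at once.

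**Slots.** The timestamps divide time into open intervals, called *slots* and numbered $1,\dots,T$. We also use empty slots $0$ and $T+1$. The *window* $[l(o),r(o)]$ of an operation $o$ is the set of slots in its interval. We say that $o$ is *active* at the slots of its window, and is *inside* $(s,t)$ if $s<l(o)$ and $r(o)<t$. Two operations *overlap* if their windows meet. Any family of integer windows can be realized by a history, using one process per operation.

**Schedules.** A *schedule* of $G\subseteq H$ orders $G$ and gives each operation a slot of its window, so that slots never decrease. Thus $H$ is linearizable iff it has a legal schedule. A schedule is *closed* if it is legal and leaves the structure empty. A *moment* is a position before, between or after its operations. A moment may be assigned any slot between those of its neighbours, inclusive.

In a legal queue or stack schedule, an *item* consists of an add, the peeks that see that copy, and the removal that takes it, if any. Deleting an item preserves legality. In all four types, so does deleting all operations of one value. The latter is the container property of [9].

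### 2.2 Collisions

**Definition 2.1 (Collision width).** A value is *fresh* if it is added once, and *reused* otherwise. An operation on a reused value *collides* if it overlaps another operation on that value and at least one of the two is an update. The other operations on reused values are *quiet*. The *collision width* $w$ is the largest number of colliding operations active at one slot.

The following restatement is used throughout.

**Observation 2.2.** A quiet operation overlaps no other update of its value. A quiet update overlaps no other operation of its value.

For a fresh value $v$, let $b_v$ be the least $r(o)$ and $c_v$ the greatest $l(o)$ over its operations. In a legal schedule, $v$ is added in a slot at most $b_v$. Its removal, if any, is in a slot at least $c_v$.

As an example, give a stack value four operations: a push, then an overlapping pop and push, then a pop. The first and last operations are quiet, yet the order of the middle two decides whether they belong to the same item. Take $n/4$ such values, with all first pushes concurrent and the middle pairs at different times. Then $w=2$, although there are at least $n/4$ processes and $2^{n/4}$ candidate pairings.

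## 3 Standardizing Histories

Standardization in [9] appends concurrent removals for all leftover values. With reused values this could create many collisions, so we proceed differently.

**Lemma 3.1.** In polynomial time, one can either correctly reject $H$ or replace it by an equi-linearizable history with $O(n)$ operations and slots, and no larger collision width, such that:

1. for registers, no two operations of a fresh value overlap;
2. for priority queues and stacks, the history is balanced and has no `empty` operations;
3. for stacks, in addition, $b_v<c_v$ for every fresh value $v$.

Sections 4, 6 and 7 assume standardized histories.

## 4 The `register` data structure

Registers show the method in its simplest form. By Lemma 3.1, we may treat the operations of fresh values as quiet.

Consider a moment just before a write. Every active quiet read must already have run. An active quiet write that has already run was never read, so we can postpone accounting for it. For a slot $t$ and a set $X$ of colliding operations active at $t$, we therefore put

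$$G(t,X)=\{o:r(o)<t\}\ \cup\ \{\text{quiet reads active at }t\}\ \cup\ X.$$

Draw an edge from $(t,X)$ to $(t',X')$ if $t\le t'$, $G(t,X)\subseteq G(t',X')$, and their difference $D$ satisfies two conditions:

- every write in $D$ is active at $t$;
- if $D$ has reads, they all have one value, and $D$ has a write of that value.

**Lemma 4.1.** $H$ is linearizable iff there is a path from $(0,\varnothing)$ to $(T+1,\varnothing)$.

There are $O(2^wn)$ nodes, and each pair is tested in $O(n)$ time.

**Theorem 4.2.** Register histories can be monitored in time $4^wn^{O(1)}$. **(C1)**

## 5 The `queue` data structure

We process a queue history one item at a time, with one clock for each end of the queue. A *group* is either a single `empty` operation, or an item: an add, some peeks and at most one removal, all of one value and in this order. An *arrangement* is a list of groups, with a slot for each operation in its window, such that:

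- **(A1)** slots never decrease within a group;
- **(A2)** along the list, the slots of adds and `empty` operations never decrease, and neither do the slots of peeks, removals and `empty` operations;
- **(A3)** an item without a removal is followed only by groups consisting of a single add.

**Lemma 5.1.** $H$ is linearizable iff its operations can be partitioned into an arrangement.

### 5.1 Linearizability-preserving items

A *configuration* is a triple $(s,t,G)$ with $s\le t$ and $G\subseteq H$. Operations in $G$ are *processed* and the others *remain*. The configuration is *valid* if every remaining add has $r(o)\ge s$ and every other remaining operation has $r(o)\ge t$. It is *completable* if the remaining operations have an arrangement with adds in slots at least $s$ and all others in slots at least $t$.

**Definition 5.2 (Ready sets).** A set of remaining operations is *ready* if it is either

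1. all operations of a fresh value $v$ that has a removal, where its add $e$ has $l(e)\le s$ and $c_v\le t$; or
2. a quiet add active at $s$ together with a quiet removal of the same value active at $t$.

**Lemma 5.3.** If $F$ is ready in a valid configuration $(s,t,G)$, then $(s,t,G)$ is completable iff $(s,t,G\cup F)$ is.

To *reduce* a configuration, process ready sets until none remains.

### 5.2 Linearizability monitoring for queue histories

The algorithm searches from $(0,0,\varnothing)$ with two kinds of moves. After each move it discards the result if it is invalid, and otherwise reduces it.

- **Item move.** Choose a remaining add $e$ and a remaining removal $d$ of one value $v$. Choose $s'\ge s$ in the window of $e$, and $t'\ge\max(t,s')$ in the window of $d$. If $v$ is fresh, require $t'\ge c_v$. Process $e$, $d$, and all remaining peeks of $v$ whose windows meet $[\max(t,s'),t']$. The clocks become $(s',t')$.
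- **Empty move.** Choose $t'\ge t$ and process all remaining `empty` operations active at $t'$. The clocks become $(t',t')$.

The search accepts a configuration in which only adds remain. It also accepts if only adds and peeks remain, the peeks all have one value, and some remaining add $e$ of that value has $l(e)\le r(o)$ for every remaining $o$.

**Lemma 5.4.** The search accepts iff $H$ is linearizable. It reaches $O(4^wn^3)$ reduced configurations.

Each configuration has polynomially many moves, which gives the following.

**Theorem 5.5.** Queue histories can be monitored in time $4^wn^{O(1)}$. **(C1)**

## 6 The `priority-queue` data structure

Let the values be $v_1>\dots>v_m$, and let $H_j$ contain the operations on $v_1,\dots,v_j$. Whenever $v_j$ is peeked or removed, all larger values are absent. The absence of a value determines which of its quiet operations have run.

**Definition 6.1 (Cuts).** A *$j$-cut* is a pair $(t,G)$, where $t$ is a slot and $G$ consists of the following operations of $H_j$:

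- all operations of the fresh values with $c_v\le t$;
- all operations of reused values with $r(o)<t$;
- all quiet removals active at $t$;
- some set of colliding operations active at $t$.

There are $O(2^wn)$ cuts for each $j$. Write $(t,G)\to_j(t',G')$ if $t\le t'$, $G\subseteq G'$, and $G'\setminus G$ has a closed schedule within $[t,t']$. The relation $\to_0$ is just $t\le t'$. The history is linearizable iff $(0,\varnothing)\to_m(T+1,H)$.

We compute $\to_j$ from $\to_{j-1}$. Fix two $j$-cuts with $t\le t'$ and $G\subseteq G'$, and let $D$ be the operations of $v_j$ in $G'\setminus G$. We search over triples $(q,K,E)$, where $(q,K)$ is a $(j-1)$-cut and $E\subseteq D$ contains every $o\in D$ with $r(o)<q$. There are three kinds of steps between such triples.

1. Put into $E$ one add of $D$ active at $q$.
2. If $E$ has more adds than removals, put into $E$ either one removal of $D$ active at $q$, or all peeks of $D$ active at $q$.
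3. Pass to a cut $(q',K')$ with $(q,K)\to_{j-1}(q',K')$, and put into $E$ all adds of $D$ with $r(o)<q'$.

**Lemma 6.2.** We have $(t,G)\to_j(t',G')$ iff $D$ is balanced and there is a path of triples from $(t,G\cap H_{j-1},\varnothing)$ to $(t',G'\cap H_{j-1},D)$. The search reaches $O(4^wn^2)$ triples.

Running this search for every $j$ and every pair of cuts proves the next theorem.

**Theorem 6.3.** Priority queue histories can be monitored in time $2^{O(w)}n^{O(1)}$. **(C1)**

## 7 The `stack` data structure

### 7.1 Segments

The natural subproblem for a stack is the part of a schedule that runs above a fixed item. Many different sets of operations can form this part between two given slots, since a push active at the first slot and a pop active at the second may lie within it or around it. We always choose to include such a pair when it is quiet.

**Definition 7.1 (Segments).** For $s<t$, a *segment over $[s,t]$* is a balanced set $G\subseteq H$ such that:

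- **(S1)** every window in $G$ meets $[s,t]$, and $G$ contains every operation of a reused value that is inside $(s,t)$;
- **(S2)** $G$ contains all operations of a fresh value $v$ if $s\le b_v$ and $c_v\le t$, and none otherwise;
- **(S3)** a quiet operation of $G$ that is active at $s$ is a push, and one that is active at $t$ is a pop;
- **(S4)** if $H$ has a quiet push active at $s$ and a quiet pop of the same value active at $t$, then $G$ contains at least one of them.

A segment is *solvable* if it has a closed schedule within $[s,t]$.

The history $H$ is itself a segment over $[0,T+1]$.

**Lemma 7.2.** There are at most $4^w$ segments over $[s,t]$, and they can be listed in time $4^wn^{O(1)}$.

A *shell* for $[s,t]$ consists of one push, one pop and any number of peeks, all of one value, that have a legal schedule using only slots $s$ and $t$. A shell can be added to any closed schedule within $[s,t]$ that does not use its operations. Put its slot-$s$ operations first and its slot-$t$ operations last.

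An operation is *spare* for $[s,t]$ if it is a quiet push active at $s$, a quiet pop active at $t$, or an operation of a fresh value whose operations together form a shell.

The next lemma says that segments suffice as subproblems.

**Lemma 7.3 (Decomposition).** A segment $G$ over $[s,t]$ is solvable iff one of the following holds.

1. Every operation of $G$ is spare.
2. $G$ is the disjoint union of a shell and a solvable segment over $[s,t]$.
3. There are slots $s=q_0<\dots<q_m=t$ with $m\ge2$, and a partition
$$G=P_0\uplus\dots\uplus P_{m-1}\uplus Y\uplus K\uplus Z,$$
where each $P_i$ is a solvable segment over $[q_i,q_{i+1}]$ and every operation of $Z$ is spare for $[s,t]$. Moreover, either $Y=K=\varnothing$, or $Y$ consists of a push active at $s$ and a pop active at $t$ of one value $y$, and $K$ consists of peeks of $y$, each active at some $q_i$.

### 7.2 Linearizability monitoring for stack histories

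We decide solvability in increasing order of $t-s$, and for equal lengths in increasing order of $|G|$. Cases 1 and 2 are tested directly. Case 3 ranges over exponentially many sequences of slots, but it reduces to graph reachability.

**Lemma 7.4.** Given the solvable segments over all shorter intervals, case 3 can be tested in time $2^{O(w)}n^{O(1)}$.

Since there are $O(4^wn^2)$ segments, we obtain the following.

**Theorem 7.5.** Stack histories can be monitored in time $2^{O(w)}n^{O(1)}$. **(C1)**

## 8 Lower Bounds

Both lower bounds pass through one intermediate problem.

**Definition 8.1 (Token problem).** An instance has a sequence of *rounds* and a set of *tokens*. Each round has a nonempty list of *options*, each an explicitly listed multiset of values. Each token has a value and an interval of rounds. The task is to pick an option in every round, and to serve each element of the picked multisets with its own token. That token must have the element's value, and its interval must contain the round.

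**Lemma 8.2.** The token problem reduces in polynomial time to monitoring each of queues, priority queues and stacks. The history has no peeks. It has one `empty` operation per round, and one add and one removal for each token and for each element of an option.

**Theorem 8.3.** Fix one of the types queue, priority queue and stack, and consider histories with `empty` operations and no peeks.

1. Under ETH, they cannot be monitored in time $2^{o(w)}n^{O(1)}$, even if every value is added at most five times.
2. Monitoring is NP-complete even if only two distinct values occur. **(C2)**

The second part shows that, unless P = NP, the parameter cannot count colliding values in place of colliding operations.

## 9 Single-Producer Histories

Call a history *single-producer* if no two adds of the same value overlap. Removals may overlap freely, so the collision width is unbounded. For queues and priority queues without peeks, the constraints on removal times turn out to have a least solution whenever they have one at all. For stacks, overlaps between a push and a pop already make the problem hard.

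**Theorem 9.1.** Single-producer histories without peeks can be monitored in polynomial time for queues and priority queues. For stacks the problem is NP-complete, even if there are no `empty` operations, no two pops of the same value overlap, and each value is pushed at most three times. **(C3)**

Thus, for stacks, Definition 2.1 cannot be narrowed to overlaps between operations with the same method, unless P = NP.

## 10 Related Work and Discussion

**Unambiguous histories.** Gibbons and Korach [5] gave an efficient monitor for registers with distinct writes. Gibbons, Bruno and Phillips [4] treated queues, priority queues and stacks, and proved NP-completeness for arbitrary values. Abdulla et al. [1] gave monitors for stacks and queues with distinct values, and for sets and multisets without that restriction. Emmi and Enea [2] proposed a general tractability theorem for unambiguous histories of collection types, whose proof is refuted in [9]. Our results concern four specific types and do not address that general claim.

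**Comparison with Lee and Mathur [9, 10].** These are the closest works. Our treatment of fresh values uses the zones of [5] and the critical intervals of [9]. Ready sets and shells adapt linearizability-preserving values to individual copies of a value. Our searches descend from the frontier graphs of [5, 10], including the grammar-style recursion for stacks and the use of several frontiers for queues.

A frontier records the status of every active operation. The new step here is to show that only the colliding ones need to be recorded. This yields the tractability statements of both papers for the four types, but with larger polynomial factors. Their algorithms remain preferable on unambiguous histories and on histories with few processes.

**Lower-bound techniques.** We know of no earlier hardness result for monitoring these three types with two values. The alternating row layout in our reduction is borrowed from the classical encoding of computations by two context-free languages [6]. Encoding small multisets by power sums is also standard.

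## 11 Conclusions and Future Work

For registers, queues, priority queues and stacks, the exponential cost of value reuse can be confined to operations that race on the same value at the same time. For the last three types with emptiness tests, that cost is unavoidable under ETH, and a domain of two values is already NP-hard.

We have not optimized the polynomial factors or implemented the algorithms. We also leave open the case of a single value with unbounded collision width, and the effect of peeks on the positive part of Theorem 9.1.

## A Proofs from Section 3

**Proof of Lemma 3.1.**

*Registers.* In a legal schedule, the operations of a fresh value $v$ are consecutive. They begin in a slot at most $b_v$ and end in a slot at least $c_v$.

If $c_v\le b_v$, replace them by one write with window $[c_v,b_v]$. Their range of slots meets this window. Conversely, all of them can run in any one slot of it.

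If $b_v<c_v$, reject unless the write is active at $b_v$. Otherwise replace them by a write with window $\{b_v\}$ and a read with window $\{c_v\}$. Their range contains both slots. Conversely, the new pair can be expanded by running each original read $o$ in slot $\max(b_v,l(o))$.

*Balancing a priority queue.* The final multiset is the same in every legal schedule. Append its removals in decreasing order, each in its own new slot.

*Balancing a stack.* Take all updates of reused values, and the pushes of fresh values that have no pop. Append their mirror images, obtained by sending slot $t$ to $2T+1-t$ and exchanging push with pop. The result is balanced and fresh values stay fresh. A mirror image collides only if its original does.

A legal schedule of the result begins with a legal schedule of $H$. Conversely, take a legal schedule of $H$ and delete the operations that were not mirrored. This leaves the final stack unchanged. Running what is left backwards, with push and pop exchanged, empties that stack and schedules the mirror images.

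*Removing `empty`.* In the balanced history, add a fresh value in a new first slot and remove it in a new last slot. For priority queues, make it the smallest value. Replace each `empty` by a peek of this value.

*Stack values with $c_v\le b_v$.* Delete each such fresh value. Deletion preserves legality. Conversely, its operations can be inserted consecutively in slot $c_v$ of any legal schedule. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** Given a path, schedule the difference $D$ of each edge as follows. Run its writes in slot $t$, ending with a write of the value that is read, if any. Then run each read $o$ in slot $\max(t,l(o))$. This slot lies in its window and is at most $t'$. Concatenation gives a legal schedule of $H$.

Conversely, divide a legal schedule into blocks, each consisting of a write and its reads. Consider the moments just before and just after each block, with the slots of its first and last operation respectively. Add the start, with slot $0$, and the end, with slot $T+1$.

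At one of these moments, with slot $t$, let $E$ be the set of executed operations and let $X$ be its colliding operations active at $t$. A quiet read active at $t$ belongs to $E$, since otherwise the write of its block would run within its window. Hence $G(t,X)$ is $E$ without the quiet writes active at $t$. These sets increase from moment to moment.

For consecutive moments with slots $t$ and $t'$, the difference consists of quiet writes active at $t$ and operations of at most one block. The write of that block runs in slot $t$. If the block has a read, its write belongs to the difference: otherwise it would be a quiet write active at both $t$ and $t'$, and would overlap that read. So consecutive moments are joined by edges. ∎

## C Proofs from Section 5

**Proof of Lemma 5.1.** Given a legal schedule, list its groups in the order of their first operations. The FIFO rule gives (A1)–(A3).

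Given an arrangement, sort its operations by slot, breaking ties by position in the list. This preserves the order within each group and within both subsequences of (A2). At a peek or removal, its item has been added, and by (A3) all earlier items have been removed. Its item is therefore the oldest. At an `empty`, all earlier items have been removed and no later one has been added. ∎

**Proof of Lemma 5.3.** By validity, the add of $F$ is active at $s$ and its other operations are active at $t$. So $F$ can be put in front of any completion of $(s,t,G\cup F)$.

For the converse, it suffices to show that $F$ is an item of every completion of $(s,t,G)$, since that item can then be deleted. This is clear for a fresh value. Let $F=\{e,d\}$ be a quiet add and removal of $v$. Every other remaining add of $v$ has $r(o)\ge s$ and does not overlap $e$, so its window follows that of $e$. Likewise, every other remaining peek or removal of $v$ follows $d$.

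By (A2), $e$ belongs to the first item of $v$, and $d$ is the first peek or removal of $v$ in the list. By (A3), the first item of $v$ has a removal. That item is therefore $\{e,d\}$. ∎

**Proof of Lemma 5.4.**

*Correctness.* If a move leads to a completable configuration, its groups can be put in front of the completion. An accepted configuration is completable: put the designated add first, if there is one, and give every operation the earliest slot allowed. With Lemmas 5.1 and 5.3, this proves soundness.

Conversely, consider a completion of a configuration. If it has no groups, or its first group is an item without a removal, the configuration is accepted. Otherwise, make the move given by the first group and its slots. The move may process extra peeks or `empty` operations, which can be deleted from the rest of the completion. The result is completable and has fewer remaining operations. Lemma 5.3 and induction finish the argument.

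*Counting.* Take a reduced configuration reached by the search. Let $z$ be the slot of the last empty move, or $0$ if there was none. Record $s$, $t$, $z$, the processed colliding adds active at $s$, and the other processed colliding operations active at $t$. There are $O(4^wn^3)$ records. We show that the record determines $G$.

Processed adds have $l(o)\le s$, and other processed operations have $l(o)\le t$. With validity, this determines the status of all adds not active at $s$ and all other operations not active at $t$. The remaining non-colliding operations are determined as follows.

- An `empty` operation is processed iff $l(o)\le z$, by validity after the last empty move.
- A fresh value is processed entirely or not at all, because its item move has $t'\ge c_v$ and a valid result. Since no ready set remains, it is processed iff it meets the conditions in Definition 5.2(1).
- A quiet peek active at $t$ is not processed. Otherwise its window would contain the slot of the removal that was processed with it.
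- A reused value has at most one quiet add active at $s$ and at most one quiet removal active at $t$. The set $G$ is balanced. So if two configurations with the same record differ on these operations, one contains both and the other neither. The latter is not reduced. ∎

## D Proofs from Section 6

**Proof of Lemma 6.2.** Write $v=v_j$.

*From a path to a schedule.* Run the operations of steps 1 and 2 in slot $q$. For step 3, run a closed schedule of $K'\setminus K$, and insert each newly included add $o$ of $v$ in slot $r(o)\in[q,q')$. Copies of $v$ never obstruct larger values. Peeks and removals of $v$ occur when $v$ is present and all larger values are absent. Since $D$ is balanced, the schedule is closed.

*From a schedule to a path.* Take a closed schedule of $G'\setminus G$ within $[t,t']$. Its *stops* are its start, with slot $t$, its end, with slot $t'$, and the moments just before the peeks and removals of $v$, with the slots of those operations. No larger value is present at a stop.

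A larger fresh value $u$ runs entirely before or entirely after each stop. Suppose it runs after a stop with slot $q\ge c_u$. Then all its operations are active at $q$. Move them to just before the first such stop. This preserves legality, because no value larger than $v$ is present there. After these moves, $u$ runs before a stop with slot $q$ iff $c_u\le q$.

At a stop with slot $q$, let $K$ consist of $G\cap H_{j-1}$ and the operations of $H_{j-1}$ executed so far. We claim that $(q,K)$ is a $(j-1)$-cut. The condition on fresh values has just been arranged. Among operations of reused values, $K$ contains all with $r(o)<q$ and none with $l(o)>q$. It remains to consider a quiet operation $o$ active at $q$.

- If $o$ is an add or a peek, then $o\notin G$. It has not been executed either, because a removal of its value would lie between it and the stop, within its window.
- If $o$ is a removal, then $o\in G'$. It cannot run after the stop, because an add of its value would lie between the stop and it, within its window. Hence $o\in K$.

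This proves the claim. Deleting $v$ from the schedule shows that consecutive stops are related by $\to_{j-1}$. An add of $v$ between two stops is included by step 3 if its window has ended, and otherwise by step 1 at the later stop. Peeks and removals are included by step 2, which may harmlessly include some peeks early. This gives the path.

*Counting.* At most $\max(2,w)$ updates of $v$ are active at $q$, and the status of its other updates is fixed. The peeks in $E$ are exactly those of $D$ with $l(o)\le z$, where $z$ is the slot of the last peek step, or $0$ if there was none. Each of the $O(2^wn)$ cuts therefore occurs with $O(2^wn)$ sets $E$. ∎

## E Proofs from Section 7

**Proof of Lemma 7.2.** Choose which colliding operations active at $s$ or $t$ belong to $G$. There are at most $4^w$ choices. By (S1)–(S3) and Observation 2.2, each reused value has at most two undecided operations: a quiet push active at $s$ and a quiet pop active at $t$. The only two choices with the same effect on balance are to take both and to take neither. Condition (S4) excludes the latter. ∎

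**Proof of Lemma 7.3.**

*Sufficiency.* A balanced set of spare operations that contains all or none of each fresh value is a disjoint union of shells. Since shells can be added to closed schedules, cases 1 and 2 follow.

In case 3, if $y$ is fresh, first move any peeks of $y$ from $Z$ to $K$. They are active at $s$ or $t$. Run the push of $Y$, then the schedules of the $P_i$ with the peeks of $K$ at their boundaries, then the pop of $Y$. The set $Z$ is balanced and contains all or none of each fresh value, so it can be added as shells.

*Necessity.* Fix a closed schedule of $G$ within $[s,t]$. Call an item *outer* if it uses only slots $s$ and $t$.

**Step 1: outer items.** Suppose an outer item contains a colliding operation. Deleting it preserves balance, (S1)–(S3) and the existence of a closed schedule. It also preserves (S4). Indeed, a value with quiet updates active at both $s$ and $t$ has no other operation active at either slot, so it is not the value of this item. Thus case 2 holds.

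Assume from now on that no outer item contains a colliding operation. An outer item of a fresh value is a shell. An outer item of a reused value consists, by Observation 2.2, of just a push in slot $s$ and a pop in slot $t$. So all operations of outer items are spare. If $t=s+1$, every item is outer and case 1 holds. Assume $t\ge s+2$.

**Step 2: cutting the schedule.** Consider the moments after all slot-$s$ operations and before all slot-$t$ operations. Let $\sigma$ be the shortest stack of items at these moments. It is the bottom part of the stack at all of them. Hence its items are pushed in slot $s$ and popped in slot $t$.

Let $q_1<\dots<q_{m-1}$ be all slots strictly between $s$ and $t$ that contain a moment with stack $\sigma$. There is at least one. Put $q_0=s$ and $q_m=t$, and cut the schedule at one such moment in each of $q_1,\dots,q_{m-1}$.

Each item not in $\sigma$ lies entirely within one piece. Let $P_i$ collect the operations of those in the piece from $q_i$ to $q_{i+1}$. Then $P_i$ has a closed schedule within $[q_i,q_{i+1}]$. The items of $\sigma$ use only the slots $q_0,\dots,q_m$, and all but the top one are outer.

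While some item left in $\sigma$ is a shell for some $[q_i,q_{i+1}]$, transfer it to that $P_i$. Each $P_i$ still has a closed schedule within its interval. If the original top item exists and was not transferred, let $Y$ be its updates and $K$ its peeks. Otherwise put $Y=K=\varnothing$. Let $Z$ contain the operations of the other items left in $\sigma$. It remains to show that each $P_i$, which is balanced, is a segment.

**Step 3: the segment conditions.**

(S1) Each window in $P_i$ meets $[q_i,q_{i+1}]$. An operation of a reused value inside $(q_i,q_{i+1})$ belongs to $G$ and runs strictly between these slots. So it belongs to $P_i$.

(S3) Consider a closed schedule of $P_i$ within its interval. If a quiet operation active at $q_i$ were not a push, the push of its item would run within its window. The argument at $q_{i+1}$ is symmetric.

(S2) A fresh value $v$ forms one item, and its membership in $P_j$ implies $q_j\le b_v<c_v\le q_{j+1}$. Conversely, suppose these inequalities hold for $j=i$. Then the operations of $v$ belong to $G$ and to no other $P_j$. Suppose its item were left in $\sigma$. Its operations scheduled at or before $q_i$ would be active at $q_i$, since $b_v\ge q_i$. The others would be active at $q_{i+1}$, since $c_v\le q_{i+1}$. The item would then be a shell for $[q_i,q_{i+1}]$, a contradiction.

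(S4) Let $e$ be a quiet push active at $q_i$, and let $d$ be a quiet pop of the same value active at $q_{i+1}$. They do not overlap, so

$$q_i\le r(e)<l(d)\le q_{i+1}.$$

By (S1) and (S3), neither belongs to any other $P_j$. Suppose neither belongs to $P_i$. Then each lies outside $G$ or in an item left in $\sigma$, so neither is inside $(s,t)$. Hence $e$ is active at $s$ and $d$ is active at $t$.

By (S4) for $G$, one of them belongs to $G$, and so to an item left in $\sigma$. That item is pushed at $s$ and popped at $t$. By Observation 2.2, its updates are $e$ and $d$. It has no peeks, because every $q_j$ lies in the window of $e$ or of $d$. So it is a shell for $[q_i,q_{i+1}]$, a contradiction. Thus case 3 holds. ∎

**Proof of Lemma 7.4.** Try each of the $O(n^2)$ choices of $Y$, including $\varnothing$. In the latter case there is no value $y$. Put $G^\circ=G\setminus Y$. Give each non-colliding operation of $G^\circ$ a key in $[s,t-1]$:

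$$\kappa(o)=\begin{cases}b_v&\text{if $o$ has a fresh value $v\ne y$,}\\ l(o)-1&\text{if $o$ is a quiet pop,}\\ \min(r(o),t-1)&\text{otherwise.}\end{cases}$$

Build a graph with source $(s,\varnothing)$ and target $(t,G^\circ)$. Its other nodes are the pairs $(q,U)$ with $s<q<t$, where $U$ consists of the following operations of $G^\circ$:

- the non-colliding ones with $\kappa(o)<q$;
- the colliding ones with $r(o)<q$;
- some colliding ones active at $q$.

There are $O(2^wn)$ nodes. Draw an edge from $(q,U)$ to $(q',U')$ if $q<q'$, $(q,q')\ne(s,t)$, $U\subseteq U'$, and the following holds. The set $U'\setminus U$ contains a solvable segment over $[q,q']$, and each of its other operations is spare for $[s,t]$ or is a peek of $y$ active at $q$ or $q'$. By Lemma 7.2, the graph can be built within the stated time. A path from source to target gives a partition as in case 3.

Conversely, take such a partition. By (S1)–(S3), each non-colliding operation of $P_i$ has its key in $[q_i,q_{i+1})$. A non-colliding peek of $K$ with key in $[q_i,q_{i+1})$ is active at some $q_j$. If $j\le i$, it is active at $q_i$. If $j>i$, its key is $t-1$ and $j=i+1=m$.

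Assign each colliding peek of $K$ to a slot $q_j$ at which it is active. For $0<i<m$, let $U_i$ contain the non-colliding operations with key below $q_i$, the colliding operations of $P_0,\dots,P_{i-1}$, and the colliding peeks assigned to $q_0,\dots,q_{i-1}$. Since $Z$ has no colliding operation, $U_i$ contains every colliding operation of $G^\circ$ with $r(o)<q_i$. It contains none with $l(o)>q_i$. So the pairs $(q_i,U_i)$ are nodes, and with the source and target they form a path witnessed by the $P_i$. ∎

## F Proofs from Section 8

**Proof of Lemma 8.2.** Give a round with $k$ options its own slots, numbered locally $0,\dots,k+1$, and an `empty` operation with window $[1,k]$. For each element $v$ of option $j$, create an add of $v$ with window $[0,j-1]$ and a removal with window $[j+1,k+1]$. For each token, create an add and a removal whose windows span all rounds of its interval.

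Given a legal schedule, pick option $j$ when the round's `empty` runs in local slot $j$. Between the start of the round and this operation, all adds of options $1,\dots,j$ run. Among the round's own removals, only those of options $1,\dots,j-1$ can run. The structure ends up empty, so token removals in this period account for every element of option $j$. This solves the token instance.

Conversely, take a solution, and schedule a round with picked option $j$ as follows.

1. In slot $0$, run the adds of options $1,\dots,j$.
2. In slot $j$, remove everything, using the removals of options $1,\dots,j-1$ and of the assigned tokens. Then run `empty`.
3. Still in slot $j$, run the adds of the later options and of the assigned tokens.
4. In slot $k+1$, remove everything, using the removals of options $j,\dots,k$.

Each batch of removals runs in the order that the data type requires. The two operations of an unused token run consecutively at the start of a round in its interval. ∎

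**Proof of Theorem 8.3(1).** Take a 3-CNF formula with $M$ clauses, each with exactly three literal occurrences. Use one value per clause, with two tokens that span all rounds. Each variable has a round with two options, one per truth value. An option contains a clause once for each occurrence in it that this truth value falsifies.

The instance is solvable iff some assignment falsifies at most two occurrences in each clause, that is, iff the formula is satisfiable. In the resulting history, every value is added five times and $w\le n=O(M)$. Under ETH, 3-SAT has no $2^{o(M)}$-time algorithm [8]. ∎

**Proof of Theorem 8.3(2).** Membership in NP is clear. We reduce from the NP-complete problem Exact Cover by 3-Sets [3]: given a nonempty family of triples in $\{1,\dots,m\}$, with $m$ divisible by $3$, decide whether some subfamily partitions this set.

**Step 1: a table of numbers.** Put $L=3m^2+1$ and $g(a)=a+La^2+L^2a^3$. For a multiset of at most three elements of $\{1,\dots,m\}$, the sum of $g$ determines the first three power sums. By Newton's identities, two such multisets of the same size and the same $g$-sum are equal.

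We define a table with rows $0,\dots,R$ and $m$ columns, where $R=m(m-1)+2$. Its cells allow the following entries.

- In rows $0$ and $R$, column $j$ allows only $g(j)$.
- In rows $1,\dots,R-2$, every cell allows $g(1),\dots,g(m)$.
- In row $R-1$, columns divisible by $3$ allow the $g$-sums of the given triples. The other columns allow only $0$.

For each $i<R$, *link $i$* is a partition of the columns into intervals. A filling is *consistent* if rows $i$ and $i+1$ have the same sum on every part of link $i$, for all $i$. Each of the first $m(m-1)$ links has one part $\{j,j+1\}$ and otherwise singletons, where $j$ runs through $1,\dots,m-1$ a total of $m$ times. Link $R-2$ consists of consecutive triples, and link $R-1$ has one part.

By the property of $g$, each of the first $m(m-1)$ links either copies its row or swaps the two designated entries. As in bubble sort, row $R-2$ can be any permutation of row $0$. Link $R-2$ requires its consecutive triples to belong to the family, and the last link is then automatic. So a consistent filling exists iff an exact cover does.

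**Step 2: tokens of two values.** Make each cell a round. List even rows from left to right and odd rows from right to left. Number the parts of link $i$ as $1,2,\dots$, starting from the side where rows $i$ and $i+1$ meet in this listing. The cells of these two rows in the first $k$ parts form an interval $J_{i,k}$ of rounds.

Let $B=3g(m)$, which bounds all entries, and let $\mu_k=m+1-k$. A cell in row $i$ has one option for each allowed entry $x$. This option makes two demands:

- for link $i$, if $i<R$: $\mu_kx$ copies of the value $i\bmod2$, where $k$ is the cell's part in link $i$;
- for link $i-1$, if $i>0$: $\mu_{k'}(B-x)$ copies of the other value, where $k'$ is the cell's part in link $i-1$.

If part $k$ of link $i$ has $z$ columns, create $\mu_kzB$ tokens with value $i\bmod 2$ and interval $J_{i,k}$. All these numbers are polynomial in $m$. Distinct links of the same parity involve disjoint rows, so the demands of a link can be served only by its own tokens.

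In a consistent filling, each part demands exactly as many copies as it has tokens. The token instance is then solvable.

Conversely, take a solution of the token instance, and let $S_i$ be the sum of the entries picked in row $i$. Within link $i$, give weight $1/\mu_k$ to each token of part $k$ and to each copy demanded in part $k$. A token of part $k$ can serve only parts $k'\le k$. It therefore weighs at least as much as the copy it serves, with equality only if $k'=k$.

The tokens of link $i$ weigh $mB$ in total, and its demands weigh $mB+S_i-S_{i+1}$. Hence $S_i\le S_{i+1}$. Since $S_0=S_R$, equality holds for all $i$. So every token is used, and it is used in its own part. Each part thus demands exactly $\mu_kzB$ copies, which says that the filling is consistent. Lemma 8.2 completes the reduction. ∎

## G Proofs from Section 9

**Proof of Theorem 9.1.**

*Removal times.* Let a value have adds $e_1,e_2,\dots$ in real-time order, and $k$ removals. In a legal schedule, let $\tau(e_i)$ be the slot of its $i$-th removal, or $\infty$ if $i>k$. Then:

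- **(T1)** $\tau(e_i)\ge l(e_i)$, the sequence $\tau(e_i)$ never decreases, and it is finite exactly for $i\le k$;
- **(T2)** an interval $[x,y]$ that contains the windows of $c$ removals of the value contains at least $c$ terms of this sequence.

Conversely, given (T1) and (T2), Hall's theorem matches the removals to the finite terms so that each term lies in the window of its removal.

Given (T1), condition (T2) for $c\ge1$ says that $\tau(e_c)\le y$, and that $\tau(e_i)\le x-1$ implies $\tau(e_{i+c})\le y$. The conclusion is read as false if $i+c>k$. Introduce a Boolean variable for each statement $\tau(e)\le t$, with the implications from $\tau(e)\le t$ to $\tau(e)\le t+1$. All our conditions are then unit clauses or implications between two variables.

If such a system is satisfiable, it has a largest solution, obtained by making false only the variables that are forced false. This gives a pointwise least $\tau$ in polynomial time.

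Say that $e$ *covers* slot $t$ if $r(e)<t<\tau(e)$. In a legal schedule, the value of $e$ is then present throughout slot $t$. Decreasing $\tau$ can only uncover slots.

*Queues.* Add the conditions $\tau(e)\le\tau(e')$ for all adds with $r(e)<l(e')$. They are necessary by the FIFO rule, and are again implications. Accept iff the system is satisfiable and, under its least $\tau$, every `empty` has an uncovered slot in its window. Every linearizable history is accepted.

For the converse, list the items by $\tau(e)$, breaking ties by $l(e)$. Give each `empty` an uncovered slot $t$, and place it after the items with $\tau(e)\le t$ and before the others, ordering `empty` operations by slot. Give $e$ the largest of the following slots: $l(e')$ for the adds $e'$ up to and including it, and the slots of earlier `empty` operations.

This slot is at most $\tau(e)$. It is also at most $r(e)$. An earlier add with $l(e')>r(e)$ would contradict the new conditions and the tie-breaking rule, and an earlier `empty` in a slot after $r(e)$ would be covered by $e$. We obtain an arrangement, so Lemma 5.1 applies.

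*Priority queues.* Treat the values in decreasing order. For each, require in addition that no $\tau(e_i)$ is a slot covered by an add of a larger value, and take the least $\tau$. Excluding slot $t$ is the implication from $\tau(e_i)\le t$ to $\tau(e_i)\le t-1$. Accept iff every system is satisfiable and every `empty` has an uncovered slot in its window.

By induction over the values, the removal times of any legal schedule satisfy these systems and are at least the computed ones. So every linearizable history is accepted.

For the converse, run $e$ in slot $\min(r(e),\tau(e))$. Within slot $t$, go through the values in decreasing order. For each, run its adds in this slot that have $\tau(e)=t$, and then its removals in this slot. Next run the `empty` operations assigned to $t$, and finally the other adds of this slot. Any copy that obstructed a removal or an `empty` would come from an add covering $t$, and this was excluded.

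*Stacks.* Membership in NP is clear. We reduce from 3-SAT with variables $x_1,\dots,x_N$. Time consists of opening slots $1,\dots,2N$, a slot that pushes a fresh guard value, six slots per clause, a slot $f$ that pops the guard, and $2N$ closing slots. Associate a pair of slots $(s,t)$ with each literal:

$$x_i:\ (2i-1,\ f+2(N-i)+1),\qquad \neg x_i:\ (2i,\ f+2(N-i)+2).$$

The intervals of opposite literals cross, and those of different variables are nested.

Number the slots of a clause locally $0,\dots,5$. The clause has a fresh value $z$, with push window $\{0\}$ and pop window $[2,4]$. Its $j$-th literal occurrence, whose literal has the pair $(s,t)$, gets its own value with the following windows.

| | first | second | third |
|---|---|---|---|
| push | $\{s\}$ | local $[1,j]$ | from local $5$ to $t$ |
| pop | from $s$ to local $1$ | local $[j+2,5]$ | $\{t\}$ |

The windows in each row are disjoint, as the theorem requires.

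Take a legal schedule. If $z$ is popped in local slot $j+1$, select occurrence $j$ of its clause. The second push of that occurrence lies above $z$, so its copy must already have been taken. Only the first pop can have done this. The copy from the first push is then still present when the guard is pushed, and only the third pop can take it. It therefore stays on the stack from $s$ to $t$. Stack items cannot cross, so no two selected occurrences are opposite. The formula is satisfiable.

Conversely, given a satisfying assignment, select a true occurrence $j$ in each clause and pop $z$ in local slot $j+1$. For a selected occurrence, pair the first push with the third pop. These items can all be nested around the guard. Run its second push and first pop consecutively in local slot $1$, and its third push and second pop consecutively in local slot $5$.

For an unselected occurrence $j'$, run its first push and pop consecutively at $s$, and its third push and pop consecutively at $t$. If $j'<j$, run its second push in local slot $1$, and its second pop in slot $j+1$ before that of $z$. If $j'>j$, run its second push in slot $j+1$ after the pop of $z$, and its second pop in slot $5$. Pops that share a slot run in stack order. This schedule is legal. ∎
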